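\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\code}[2]{\langle #1,#2\rangle}
\newcommand{\play}[1]{\begin{center}\textsc{#1}\end{center}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\Large\textbf{Selective Compounds of Kayles Games Realize\\ Every Set Listable in Time $N^{1-\eps}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guignard and Sopena showed that the losing paths of Node-Kayles are ultimately periodic in each of Conway's four selective versions of compound games. We ask which patterns can occur for finite octal games in general. Let $S$ be any set of non-negative integers whose elements up to $N$ can be listed by a multitape Turing machine in time $O(N^{1-\eps})$, for some $\eps>0$. In each selective version, we construct a Kayles game with finitely many move sizes whose losing rows, read along one arithmetic progression, are exactly $S$. The exponent $1$ is sharp: every set obtained in this way from a finite octal game can be listed in time $N(\log N)^{O(1)}$. We also show that ultimate periodicity is undecidable in the selective versions, and that the realization theorem fails in the four conjunctive versions.

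\medskip
\noindent\textbf{AMS Mathematics Subject Classification:} 91A46, 91A43, 68Q45.
\end{abstract}

\section{Introduction}

In an \emph{impartial combinatorial game}, two players alternate moves and have the same options in every position. A player who cannot move loses under \emph{normal play} and wins under \emph{mis\`ere play}. A position is an $\NN$-position, or \emph{winning}, if the player about to move can force a win. Otherwise it is a $\PP$-position, or \emph{losing}~\cite{WW,ONAG}.

A \emph{finite octal game}~\cite{GuySmith} is given by three finite sets $A_0,A_1,A_2$ of positive integers. A move takes $a\in A_i$ tokens from a heap and leaves the rest as exactly $i$ non-empty heaps. We write $H_n$ for the heap of size $n$. When $A_0=A_1=A_2=A$ we get the \emph{Kayles game} $K(A)$, in which heaps are rows of pins and a move knocks down $a$ consecutive pins for some $a\in A$.

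Kayles games are instances of \emph{Node-Kayles}, where a move deletes a vertex of a graph and all its neighbours. Indeed, $K(A)$ on $H_n$ is Node-Kayles on the intersection graph $I_n^A$ of the integer intervals in $[1,n]$ whose size belongs to $A$. For $A=\{2\}$ these graphs are the paths. For every fixed $A$ they have bounded degree, and they are connected if $1,2\in A$.

Since moves break heaps, we need a rule for playing on several heaps. Following Smith~\cite{Smith}, Conway~\cite[Chapter~14]{ONAG} described twelve such rules: four are \emph{disjunctive}, four \emph{conjunctive} and four \emph{selective}. Guignard and Sopena~\cite{GS} examined all twelve for Node-Kayles on paths. In the selective versions they found that the losing paths are ultimately periodic, with period $5$ or $7$.

This might suggest a general law, similar to the periodicity that Guy conjectured for disjunctive octal games. The selective versions are the natural place to look for one, since they need no Sprague--Grundy numbers: a compound is decided by the outcomes of its components. We show that there is no such law, and we locate, up to $\eps$ in the exponent, the real limit on the possible patterns.

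Let $\N=\{0,1,2,\dots\}$. For a given game and version, let $\LL$ be the set of all $n$ such that $H_n$ is losing. The game \emph{realizes} $S\subseteq\N$ if there are integers $M\ge1$ and $b\ge0$ such that
$$S=\{n\in\N:\ Mn+b\in\LL\}.$$
We say that $S$ is \emph{listable in time} $T(N)$ if a deterministic multitape Turing machine, given $N$ in binary, writes the elements of $S\cap[0,N]$ in binary within $O(T(N))$ steps.

\begin{theorem}\label{th:main}
In each of the four selective versions:
\begin{enumerate}
\item every set listable in time $N^{1-\eps}$, for some $\eps>0$, is realized by a Kayles game $K(A)$ with $A$ finite and $1,2\in A$;
\item every set realized by a finite octal game is listable in time $N(\log N)^{O(1)}$.
\end{enumerate}
\end{theorem}

Thus the losing rows in an arithmetic progression can be indexed exactly by the Fibonacci numbers, by the Mersenne primes, by the squares of primes, or by the numbers $\lfloor n^c\rfloor$ for any rational $c>1$. The same holds for selective Node-Kayles on the interval graphs $I_n^A$. We also prove that the exponent $1$ cannot be improved in either part, that the outcome problem of a fixed game can be EXPTIME-complete, and that ultimate periodicity is undecidable (Corollary~\ref{cor:complexity} and Theorem~\ref{th:undecidable}). In the four conjunctive versions, by contrast, every finite octal game with $A_2\ne\emptyset$ has $O(\sqrt N)$ losing heaps of size at most $N$. We make no claim about the disjunctive versions.

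Sprague--Grundy functions of selective compounds are studied in~\cite{BBM,BGKM}. Fink~\cite{Fink} and Larsson and W\"astlund~\cite{LW} simulated computations by games on several heaps. The closest earlier work, however, concerns equations whose unknowns are sets of integers. Such equations can have non-periodic solutions if complementation~\cite{Leiss,OY} or intersection~\cite{Jez} is allowed. Je\.z and Okhotin obtained every set whose digit strings are accepted by a trellis automaton~\cite{JO}, and also an EXPTIME-complete set~\cite{JOcomplexity}. Those constructions use the form of the digit strings of the elements. Our main technical result, Theorem~\ref{th:equational}, assumes only a time bound. To pass from equations to a game, we store many unknowns in the residue classes of a single one, an idea used in~\cite{JOone}.

Section~\ref{sec:tools} recalls the versions and the tools we need. Section~\ref{sec:equational} defines listable sets by equations. We turn to the games in Section~\ref{sec:games}, and give some open questions in Section~\ref{sec:discussion}.

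\section{Compound games and equations over sets of integers}\label{sec:tools}

The components of a position are its heaps. A heap that is taken whole becomes $H_0$, and no other move creates an empty component; this is the convention of~\cite{GS}. A heap is \emph{live} if it has an option, and has \emph{ended} otherwise. Under the \emph{long rule}, play stops when all components have ended, so ended heaps can be discarded. Under the \emph{short rule}, it stops as soon as one component has ended. Each compound below has a normal and a mis\`ere version.

\medskip
\noindent\textbf{Selective and shortened selective compounds.}
A player moves in any non-empty set of components. The \emph{selective} compound uses the long rule and the \emph{shortened selective} compound uses the short rule. The next lemma is classical~\cite[Chapter~14]{ONAG}. We include a proof, since the names of the two mis\`ere versions appear to be interchanged in Sections~3.5 and~3.6 of~\cite{GS}.

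\begin{lemma}\label{lem:rule}
Let $G$ consist of at least two heaps, all live. In the mis\`ere selective compound, $G$ has the same outcome as in the normal selective compound. In the other three versions, $G$ is losing if and only if each of its heaps is losing.
\end{lemma}

\begin{proof}
We use induction on the number of tokens, and begin with the last three versions. Suppose that all heaps are losing. Every heap in which a player moves is replaced by an $\NN$-position. The result is a terminal $\NN$-position or a non-terminal position containing a winning heap. If instead some heaps are winning, replace each of them by a losing option. The result is a terminal $\PP$-position or a non-terminal position whose live heaps are all losing.

Consider now the mis\`ere selective compound. If $G$ is losing under normal play, any move in a heap leaves a heap that is winning under normal play, and hence live. So every option of $G$ has at least two live heaps, and induction applies. If $G$ is winning under normal play, take a move that wins under normal play. If it leaves two live heaps, induction applies again. Otherwise it ends all heaps of $G$ except possibly one, say $H$. End the heaps other than $H$ in the same way. Leave $H$ alone if it is losing under mis\`ere play, and otherwise move it to a mis\`ere $\PP$-position. This move wins.
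\end{proof}

\noindent\textbf{Conjunctive and continued conjunctive compounds.}
A player moves in all live components. The \emph{conjunctive} compound uses the short rule and is governed by the \emph{remoteness}. The \emph{continued conjunctive} compound uses the long rule and is governed by the \emph{suspense number}. We need only the following facts~\cite[Chapter~14]{ONAG}.

Both numbers are $0$ on a terminal position. On any other position, each is one more than its value on some option. A position is losing exactly when the relevant number is even (normal play) or odd (mis\`ere play). The remoteness of a compound is the minimum over its components, and its suspense number is the maximum. Finally, the suspense number of a non-terminal losing position is one more than the least suspense number of its options.

\medskip
\noindent\textbf{Equational sets.}
Write $X+Y=\{x+y:x\in X,\ y\in Y\}$. A subset of $\N$ is \emph{equational} if it is a component of the least solution of a finite system $X_i=\varphi_i(X_1,\dots,X_n)$, where the $\varphi_i$ are built from the unknowns and finite sets using $\cup$, $\cap$ and $+$. These sets correspond to the one-letter languages of Okhotin's conjunctive grammars~\cite{Okhotin}; we avoid that adjective because it has another meaning here.

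Equational sets may be used as constants in further systems. In particular, they are closed under $\cup$, $\cap$, $+$ and finite modifications. We use three published results.

\begin{itemize}
\item[(E1)] (Binary normal form~\cite{Okhotin}.) From a system defining $S$ one can compute finitely many equations
$$Y_i=C_i\cup\bigcup_j\bigcap_l\,\bigl(Y_{u(i,j,l)}+Y_{v(i,j,l)}+1\bigr),\qquad C_i\subseteq\{0\},$$
satisfied by sets $Y_i$, one of which is $S$. (Apply the normal form to $S+1$, then subtract $1$ from all the sets.)
\item[(E2)] (Je\.z and Okhotin~\cite{JO}.) A set of positive integers whose decimal expansions form a linear context-free language is equational. This is a special case of their theorem on trellis automata.
\item[(E3)] (Je\.z and Okhotin~\cite{JO}.) It is undecidable whether the equational set defined by a given system is empty.
\end{itemize}

We apply (E2) to regular languages, to palindromes preceded by a regular prefix, and to words made of a left part and a right part whose lengths are tied by one parameter. In the last case a linear grammar produces the two parts together, from the outside inwards. Words with a leading zero are always excluded, which preserves linearity.

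\section{Listable sets are equational}\label{sec:equational}

In this section we prove the following.

\begin{theorem}\label{th:equational}
Every set listable in time $N^{1-\eps}$, for some $\eps>0$, is equational.
\end{theorem}

A system stores only a bounded number of bits per integer. The given set may be dense and irregular on long intervals, so there is no room for a computation next to each element. We first treat sets lying on a coarse grid. We then write an arbitrary listable set, scale by scale, as an intersection of boundedly many sums of a grid set and an arithmetic progression.

Assume $\eps<1$, and fix integers $r\ge25/\eps$ and $e\in[1,r]$. For $k\ge1$ put
$$B_k=10^k,\qquad R_k=B_k^5,\qquad N_k=10^eB_k^r .$$
We omit the index $k$ when it is clear, and asymptotic notation refers to $k\to\infty$. A \emph{family} is a sequence of sets $F_k\subseteq[N_k,100N_k)$. It is \emph{equational} if its union is. Changing finitely many members does not affect this property, so we need only define a family for large $k$, taking the other members empty. A family is \emph{fast} if a multitape Turing machine, given $B_k$ in unary, lists $F_k$ in $O(N_k/R_k)$ steps.

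\subsection{Drum machines}

A \emph{drum machine} has a finite control and $r-1$ circular tapes, called drums, over a finite alphabet. When it is run with parameter $B$, drum $j$ has $B^j$ cells, initially blank. At step $t=0,1,2,\dots$ the machine reads and rewrites cell $t\bmod B^j$ of drum $j$, for every $j$.

Let $\sigma_t$ record the state reached and the symbols written at step $t$, and put $\sigma_t=\bot$ for $t<0$. The records belong to a finite set $\Sigma$ not containing $\bot$, and
$$\sigma_t=f(\sigma_{t-1},\sigma_{t-B},\dots,\sigma_{t-B^{r-1}})\qquad(t\ge0)$$
for a function $f$ that does not depend on $B$.

We encode step $t$ of the run with parameter $B_k$ by the integer
$$\code kt=(10t+1)10^{k-1}=tB_k+B_k/10 .$$
Let $G_d$ be the set of positive integers whose last non-zero digit is $d$. Every element of $G_1$ is $\code kt$ for exactly one pair $k\ge1$, $t\ge0$. For $0\le j<r$ put
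$$T=\{10^{k-1}:k\ge1\},\qquad T_j=\{B_k^{j+1}-10^{k-1}:k\ge1\},\qquad E_j=\{\code kt:k\ge1,\ 0\le t<B_k^j\}.$$
The decimal expansions of their elements are, respectively, the words $\mathtt 1\mathtt 0^{k-1}$, the words $\mathtt 9^{jk+1}\mathtt 0^{k-1}$, and the words $u\mathtt 1\mathtt 0^{k-1}$ with $|u|\le jk$. By (E2), these sets and the $G_d$ are equational. Define
$$\tau_j(X)=\bigl(((X+T)\cap G_2)+T_j\bigr)\cap G_1 .$$
The intersections remove unwanted sums, as in Je\.z's construction~\cite{Jez}.

\begin{lemma}\label{lem:run}
For $X\subseteq G_1$ we have $\tau_j(X)=\{\code k{t+B_k^j}:\code kt\in X\}$. Moreover, for every drum machine and every $\sigma\in\Sigma$, the set
$$X_\sigma=\{\code kt:\ \sigma_t=\sigma\text{ in the run with parameter }B_k\}$$
is equational.
\end{lemma}

\begin{proof}
The last non-zero digit of $\code kt+10^{k'-1}$ is $2$ if $k'=k$, and $1$ otherwise. Now add to $(10t+2)10^{k-1}$ the element of $T_j$ with index $k'$. The last non-zero digit of the sum is $9$ if $k'<k$, and $2$ if $k'>k$. If $k'=k$, the sum is $\code k{t+B_k^j}$. This proves the first statement.

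For the second, consider the system
$$X_\sigma=\bigcup_{f(\alpha_0,\dots,\alpha_{r-1})=\sigma}\ \bigcap_{j=0}^{r-1}\Phi_j(\alpha_j)\qquad(\sigma\in\Sigma),$$
where $\Phi_j(\bot)=E_j$ and $\Phi_j(\alpha)=\tau_j(X_\alpha)$ for $\alpha\in\Sigma$. In any solution all the sets lie in $G_1$. By induction on $t$, the integer $\code kt$ then lies in $X_\sigma$ if and only if $\sigma_t=\sigma$.
\end{proof}

Next we simulate a Turing machine, losing only a factor $O(B^2)$ in time. The storage scheme is a version, with boundedly many levels, of those of Hennie and Stearns~\cite{HS} and Pippenger and Fischer~\cite{PF}.

\begin{lemma}\label{lem:simulation}
Let $m=B^{r-4}$. Suppose that a multitape Turing machine, given $B=B_k$ in unary, outputs a binary word $w_0w_1\dots w_m$ in $o(B^{r-3})$ steps. Then there is a drum machine with a set of distinguished states such that, for all large $k$, the state reached at step $t$ is distinguished if and only if $t=B^{r-1}+i$ with $0\le i\le m$ and $w_i=1$.
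\end{lemma}

\begin{proof}
Replace each tape by two stacks with bottom symbols, so that an empty stack is never popped. The output is pushed on a further, initially empty, stack and is followed by $5m$ zeros. Including the $B$ pushes that create the input, there are $\theta=o(B^{r-3})$ stack operations.

At step $0$ the drum machine marks cell $0$ of every drum. From then on it knows when each revolution begins. Divide drum $j$ into $B$ \emph{sectors} of $B^{j-1}$ cells. For $j\ge2$, each sector passes during exactly one revolution of drum $j-1$. The machine can therefore copy a whole track of drum $j-1$ into a marked sector of drum $j$, or conversely. To create the input, it advances a mark around drum $1$, one cell at a time, and makes one push per cell.

Each stack is stored on \emph{levels} $1,\dots,r-3$. Level $j$ consists of two tracks of drum $j$. It has $2B$ \emph{slots}: the sectors of the first track, followed by those of the second. The occupied slots form an initial segment, and each holds a \emph{block} of $B^{j-1}$ symbols. Read from bottom to top, the stack is the concatenation of levels $r-3,r-4,\dots,1$.

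An operation at level $j$ pushes or pops one block. The block comes from, or goes to, the first track of level $j-1$, or the finite control if $j=1$.
\begin{itemize}
\item \emph{Push.} If level $j$ is full, first push its first track onto level $j+1$, move its second track to the first, and clear the second. Then copy the new block into the first free slot.
\item \emph{Pop.} If level $j$ is empty, first fill its first track by a pop at level $j+1$. Then copy out the last occupied slot and clear it.
\end{itemize}
Level $r-3$ never fills up for large $k$, since $\theta<B^{r-3}$. The depth of the recursion is bounded, so the finite control can manage it.

A mark can be advanced by one slot in a bounded number of revolutions. By advancing two marks on consecutive slots together, the machine finds the last occupied slot and the first free slot in $O(B)$ revolutions. Apart from its recursive call, an operation at level $j$ thus takes $O(B^{j+1})$ steps.

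A recursive call is made only when level $j$ holds $0$ or $2B$ blocks, and it brings that number to $B$. The first such call is a push. So there is at most one operation at level $j+1$ for every $B$ operations at level $j$. The total number of steps is therefore
$$\sum_{j=1}^{r-3}\theta B^{1-j}\cdot O(B^{j+1})=O(\theta B^2)=o(B^{r-1}).$$

At the end, the output stack has $6m+1$ symbols. Its levels $1,\dots,r-4$ hold at most $2(B+\dots+B^{r-4})<3m$ of them. Hence $w_0,\dots,w_m$ occupy cells $0,\dots,m$ of the first track of level $r-3$, and no other cell of this track holds a $1$. The machine now waits for step $B^{r-1}$, which is the first return of the mark on drum $r-1$. During the revolution of drum $r-3$ that begins at this step, it enters a distinguished state exactly when it reads a $1$ on that track. Afterwards it stays idle.
\end{proof}

\subsection{Sets on a grid}

\begin{lemma}\label{lem:grid}
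Let $(F_k)$ be a fast family such that $F_k$ consists of multiples of $R_k$. Then $(F_k)$ is equational.
\end{lemma}

\begin{proof}
Let $m=B^{r-4}$ and $t_0=B^{r-1}$. For a multiple $y$ of $R$ in $[N,100N)$, put
$$\iota(y)=(y/B-1-t_0)\bmod(m+1).$$
Note that $y/B-1\ge t_0$, because $e\ge1$. For large $k$ the map $\iota$ is injective. Indeed, $y/B=iB^4$ with $0\le i<10^{e+2}B^{r-5}\le m$, and $B$ is coprime to $m+1$.

Let $w_0\dots w_m$ be the characteristic word of $\iota(F_k)$. By listing $F_k$ and sorting the values of $\iota$, we can output this word in $B^{r-4}(\log B)^{O(1)}$ steps. Take the drum machine of Lemma~\ref{lem:simulation}, and let $X$ be the set of codes of its distinguished steps. By Lemma~\ref{lem:run}, $X$ is equational, and so is the least solution of
$$V=X\cup\tau_0(\tau_{r-4}(V)).$$
This equation repeats the word with period $m+1$. For large $k$, we have $\code kt\in V$ if and only if $t\ge t_0$ and $w_{(t-t_0)\bmod(m+1)}=1$. Hence, for every multiple $y$ of $R$ in $[N,100N)$,
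\begin{equation}\label{eq:grid}
y\in F_k\iff\code k{y/B-1}\in V .
\end{equation}

It remains to remove the encoding. Put
$$J=\{\code kt:\ N_k/10\le\code kt<100N_k\},\qquad \Gamma=\bigcup_k\bigl(R_k\N\cap[N_k,100N_k)\bigr).$$
The expansions in $J$ are the words $u\mathtt 1\mathtt 0^{k-1}$ of length between $rk+e$ and $rk+e+2$. Those in $\Gamma$ are the words $u\mathtt 0^{5k}$ of length $rk+e+1$ or $rk+e+2$. Both sets are equational by (E2), and hence so is
$$F=\bigl((V\cap J)+T_0\bigr)\cap\Gamma .$$

Consider a sum $\code kt+9\cdot10^{k'-1}$ with $\code kt\in J$. If $k'\ne k$, it is not divisible by $10^k$. All elements of $\Gamma$ that are at least $N_k/10$ are divisible by $10^k$, so the sum is not in $\Gamma$. If $k'=k$, the sum is $(t+1)B_k\in[N_k/10,100N_k]$. It lies in $\Gamma$ exactly when it is a multiple of $R_k$ in $[N_k,100N_k)$. Every such multiple $y$ satisfies $\code k{y/B_k-1}\in J$. By~\eqref{eq:grid}, $F$ differs from $\bigcup_kF_k$ by a finite set.
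\end{proof}

\subsection{Arithmetic progressions}

We first show how to add two families without mixing their scales.

\begin{lemma}\label{lem:sum}
Let $\lambda\in[2,99]$ be an integer. Let $(F_k)$ and $(F'_k)$ be equational families with $F_k,F'_k\subseteq[N_k,(\lambda-\frac12)N_k]$. Then the sets $(F_k+F'_k)\cap[\lambda N_k,(\lambda+1)N_k)$ form an equational family.
\end{lemma}

\begin{proof}
The union $W$ of the intervals $[\lambda N_k,(\lambda+1)N_k)$ is equational by (E2). Only the $k$-th of these intervals meets $[N_k,N_{k+1})$, and $F_k+F'_k\subseteq[N_k,N_{k+1})$. If $k'<k$ then $100N_{k'}<N_k/2$. So $F_k+F'_{k'}$ and $F_{k'}+F'_k$ lie in $[N_k,\lambda N_k)$ and miss $W$. The required union is therefore $(\bigcup F_k+\bigcup F'_k)\cap W$.
\end{proof}

Call an integer $c$ \emph{admissible} at scale $k$ if $R\le c\le N/(10R^2)$. For such $c$ put
$$Z(c)=\{3N+\ell(cR+1):\ 0\le\ell<R\}\subseteq[3N,4N).$$
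This progression contains exactly one element of each residue class modulo $R$.

\begin{lemma}\label{lem:progression}
Suppose that $c_k$ is admissible for all large $k$, and can be computed from $B_k$ in $O(N_k/R_k)$ steps. Then the family $(Z(c_k))$ is equational.
\end{lemma}

\begin{proof}
Write $c=c_k$. For $0\le\ell<R$, write $\ell$ with exactly $5k$ digits, and let $\ell^*$ be the number obtained by reversing them. With $\ell$ ranging over $[0,R)$, put
\begin{align*}
U&=\{2N+\ell cR\}, & D&=\{N+\ell\},\\
U'&=\{2N-R^2+(\ell c-\ell^*)R\}, & D'&=\{N+R^2+\ell^*R+\ell\}.
\end{align*}
All four sets lie in $[N,5N/2]$. The families $U$ and $U'$ are equational by Lemma~\ref{lem:grid}. The expansions in $D$ are the words $\mathtt 1\mathtt 0^{(r-5)k+e}u$ with $|u|=5k$, which form a linear language. The expansions in $D'$ form the intersection of two linear languages: the words $\mathtt 1\mathtt 0^{(r-10)k+e-1}\mathtt 1u$ with $|u|=10k$, and the words $\mathtt 1\mathtt 0^i\mathtt 1u$ with $u$ a palindrome. So $D$ and $D'$ are equational as well.

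By Lemma~\ref{lem:sum} with $\lambda=3$, it suffices to show that $Z(c)=(U+D)\cap(U'+D')$. Using the same $\ell$ in all four sets gives one inclusion. Conversely, suppose that
$$3N+\ell_1cR+\ell_2=3N+(\ell_3c-\ell_3^*+\ell_4^*)R+\ell_4$$
with all $\ell_i\in[0,R)$. Then $\ell_2=\ell_4$ and $(\ell_1-\ell_3)c=\ell_4^*-\ell_3^*$. The right-hand side has absolute value less than $R\le c$, so both sides vanish. Hence the four $\ell_i$ are equal.
\end{proof}

\subsection{Arbitrary listable sets}

The last step builds a Bloom filter~\cite{Bloom} with no false positives. Its hash functions shift the rows of an array, as in~\cite{TY}, and are chosen by the method of conditional expectations.

\begin{proof}[Proof of Theorem~\ref{th:equational}]
Let $S$ be listable in time $N^{1-\eps}$. Every large integer lies in an interval $W_k=[\kappa N_k,(\kappa+1)N_k)$ for some $k$, some $e\in[1,r]$ and some integer $\kappa\in[10,99]$. It thus suffices to fix $e$ and $\kappa$, and to prove that the family $S_k=S\cap W_k$ is equational. Since $N^\eps\ge R^5$, we can list $S_k$ in $O(N/R^5)$ steps. In particular $s=|S_k|+1=O(N/R^5)$.

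Write $n=h(n)R+\ell(n)$ with $0\le\ell(n)<R$. For $c$ admissible and $n\in W_k$, put
$$\pi_c(n)=n-3N-\ell(n)(cR+1)=\bigl(h(n)-c\,\ell(n)\bigr)R-3N .$$
This is a multiple of $R$ in $[(\kappa-4)N,(\kappa-2)N)$. Considering residues modulo $R$, we see that for $n\in W_k$,
$$n\in\pi_c(S_k)+Z(c)\iff\pi_c(n)\in\pi_c(S_k).$$
We then say that $n$ \emph{passes} the test $c$. Elements of $S_k$ pass every test. For large $k$ we shall compute, in $O(N/R)$ steps, admissible integers $c_0,\dots,c_r$ such that
\begin{equation}\label{eq:bloom}
S_k=W_k\cap\bigcap_{i=0}^r\bigl(\pi_{c_i}(S_k)+Z(c_i)\bigr).
\end{equation}
The theorem then follows from Lemmas~\ref{lem:grid} and~\ref{lem:progression}, and Lemma~\ref{lem:sum} with $\lambda=\kappa$.

Take $c_0=R$. At most $Rs$ elements of $W_k\setminus S_k$ pass this test, and we list them. Now let $F$ be any set of at most $Rs$ elements of $W_k\setminus S_k$. We show how to find a test passed by at most $|F|/R$ of them. Applying this $r$ times, each time to the elements that have passed all earlier tests, gives~\eqref{eq:bloom}, because $|W_k|=N<R^r$.

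Find a prime $p$ with $R<p<2R$ by trial division. Let $Q$ be the least power of $p$ with $Q\ge Rs$, so that $p\le Q\le2R^2s$. Suppose that $x\in F$, $y\in S_k$ and $\pi_c(x)=\pi_c(y)$. Then
\begin{equation}\label{eq:collision}
h(x)-h(y)=c\,\bigl(\ell(x)-\ell(y)\bigr),
\end{equation}
and $\ell(x)\ne\ell(y)$ because $x\ne y$.

Call a pair $(x,y)\in F\times S_k$ \emph{bad} for the class of $c$ modulo $p^i$ if $\ell(x)\ne\ell(y)$ and~\eqref{eq:collision} holds modulo $p^i$. When $\ell(x)\ne\ell(y)$, their difference is invertible modulo $p$, so the pair is bad for exactly one class modulo each $p^i$. Hence the bad pairs of a class modulo $p^i$ are partitioned among its $p$ subclasses modulo $p^{i+1}$. Starting from $i=0$, repeatedly choose a subclass with the fewest bad pairs. We reach a class modulo $Q$ with at most $|F|s/Q\le|F|/R$ bad pairs. Its representative $c\in[Q,2Q)$ satisfies $R<c<4R^2s=O(N/R^3)$, so it is admissible for large $k$. This is the required test.

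The bad pairs of a class can be counted after sorting $F\cup S_k$ by the key
$$\bigl((h(n)-c\,\ell(n))\bmod p^i,\ \ell(n)\bigr).$$
In all we perform $O(R\log N)$ merge sorts of $O(Rs)$ records, each record having $O(\log N)$ bits. This takes $R^2s(\log N)^{O(1)}=O(N/R)$ steps.
\end{proof}

\section{Compound Kayles and octal games}\label{sec:games}

\subsection{From equations to a set of moves}

A \emph{network} consists of an integer $q\ge3$ and, for each $i\in[3,q]$, a set $\Theta_i$ of triples $(j,k,\delta)$. We require $j,k\in[1,q]\setminus\{i\}$ and $\delta\in\{0,1\}$, and also $j,k<i$ whenever $\delta=0$. The \emph{sets of the network} are $V_0=V_1=V_2=\N$ and the sets given by
$$\N\setminus V_i=\bigcup_{(j,k,\delta)\in\Theta_i}(V_j+V_k+\delta)\qquad(3\le i\le q).$$
These equations determine whether $n\in V_i$, by induction on $n$ and then on $i$.

\begin{lemma}\label{lem:network}
From systems defining finitely many equational sets, one can compute a network in which all these sets occur.
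\end{lemma}

\begin{proof}
Take together the equations given by (E1) for these sets. After $V_0,V_1,V_2$, list the following sets in this order:
\begin{enumerate}
\item $V_3=\{0\}$, whose complement is $V_1+V_1+1$;
\item the sets $D_{uv}=\N\setminus(Y_u+Y_v+1)$;
\item each intersection $I=\bigcap_l(Y_{u_l}+Y_{v_l}+1)$ occurring in the equations, whose complement is $\bigcup_l(D_{u_lv_l}+V_3)$;
\item each set $\overline{Y_i}=\N\setminus Y_i$, whose complement is a union of sets $I+V_3$, together with $V_3+V_3$ if $C_i=\{0\}$;
\item each set $Y_i$, whose complement is $\overline{Y_i}+V_3$.
\end{enumerate}
These descriptions of the complements give triples of the required form.
\end{proof}

Given a network, put $\rho_0=0$, $\rho_i=10^i$ for $1\le i\le q$, and $M=10^{q+1}$. Reading decimal digits, we see that
\begin{quote}
$(*)$\quad two sums of the same number (at most nine) of the $\rho_i$ are congruent modulo $M$ only if they have the same terms, with multiplicities.
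\end{quote}
Let $\Delta$ be the set of integers congruent modulo $M$ to some $\rho_i-\rho_j-\rho_k$ with $0\le i,j,k\le q$. Define
\begin{align*}
X&=\bigcup_{i=0}^q\{\rho_i+Mx:\ x\in V_i\},\qquad X_+=X\setminus\{0\},\\
A&=\bigl([1,M]\setminus\Delta\bigr)\ \cup\ \{\rho_i-\rho_j-\rho_k+\delta M:\ 3\le i\le q,\ (j,k,\delta)\in\Theta_i\}.
\end{align*}
The conditions on the triples give $A\subseteq[1,2M]$. All elements of $X$ and of $\Delta$ are multiples of $10$. In particular $1,2,3\in A$.

\begin{lemma}\label{lem:sumset}
We have $\N\setminus X=X+X+A$. Moreover, every $n\notin X$ with $n>4M$ lies in $X_++X_++A$.
\end{lemma}

\begin{proof}
Let $n\in\N$. We consider two cases.

\smallskip
\emph{Case 1: $n=\rho_i+Mx$ for some $i$ and $x$.}
If $x\notin V_i$, then $x=y+z+\delta$ for some $(j,k,\delta)\in\Theta_i$, $y\in V_j$ and $z\in V_k$. Since $j,k\ge1$,
$$n=(\rho_j+My)+(\rho_k+Mz)+(\rho_i-\rho_j-\rho_k+\delta M)\in X_++X_++A .$$
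Conversely, suppose that $n=(\rho_{j'}+My)+(\rho_{k'}+Mz)+a$ with $y\in V_{j'}$, $z\in V_{k'}$ and $a\in A$. Then $a\in\Delta$, so $a=\rho_{i'}-\rho_j-\rho_k+\delta M$ for some $(j,k,\delta)\in\Theta_{i'}$. Hence
$$\rho_i+\rho_j+\rho_k\equiv\rho_{i'}+\rho_{j'}+\rho_{k'}\pmod M .$$
As $i'\notin\{j,k\}$, property $(*)$ gives $i'=i$ and $\{j',k'\}=\{j,k\}$. Thus $x=y+z+\delta\notin V_i$.

\smallskip
\emph{Case 2: $n$ is congruent to no $\rho_i$ modulo $M$.}
We claim that some $u\in\{0,10,100\}$ satisfies $n>2u$ and $n-2u\notin\Delta$. If $n\notin\Delta$, take $u=0$. Otherwise $n\equiv d=\rho_i-\rho_j-\rho_k$ for some $i,j,k$. Take $u=100$ if $i=1$, and $u=10$ if not, so that $u\ne\rho_i$.

If $n-2u\equiv\rho_{i'}-\rho_{j'}-\rho_{k'}$, then
$$\rho_i+\rho_{j'}+\rho_{k'}+\rho_0+\rho_0\equiv u+u+\rho_{i'}+\rho_j+\rho_k\pmod M .$$
By $(*)$ we get $\rho_{j'}=\rho_{k'}=u$. Then $n\equiv\rho_{i'}$, which is excluded. So $n-2u\notin\Delta$.

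If $d<0$, then $n\ge M+d\ge0.8M>200$. If $d\ge0$, then $d\notin\{0,10\}$ by assumption, so $i\ge2$ and $j,k<i$. Then $n\ge d\ge80$, while $u=10$. This proves the claim.

Choose $a\in[1,M]$ with $a\equiv n-2u\pmod M$. Then $a\in A$, and $n=(u+My)+(u+Mz)+a$ for some $y,z\ge0$. Both brackets lie in $X$, since $V_0=V_1=V_2=\N$. If $n>4M$ then $y+z\ge2$, and we can take $y,z\ge1$.
\end{proof}

We keep $X$, $A$ and $M$ fixed in the next two subsections. In the games considered there a single pin can be knocked down, so every non-empty row is live.

\subsection{Selective compound}

\play{Normal play}

\begin{lemma}\label{lem:normal}
In the normal selective compound of $K(A)$, we have $\LL=X$.
\end{lemma}

\begin{proof}
We have $0\in\LL$. By Lemma~\ref{lem:rule}, a move leaving $i\ge0$ pins on one side and $j\ge0$ on the other wins if and only if $i,j\in\LL$. So $\N\setminus\LL=\LL+\LL+A$. The elements of $A$ are positive, so this equation has only one solution. By Lemma~\ref{lem:sumset}, that solution is $X$.
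\end{proof}

\play{Mis\`ere play}

\begin{lemma}\label{lem:longmisere}
In the mis\`ere selective compound of $K(A)$, the sets $\LL$ and $X$ have the same elements greater than $6M$.
\end{lemma}

\begin{proof}
Now $0\notin\LL$. By Lemmas~\ref{lem:rule} and~\ref{lem:normal}, a row of size $n\ge1$ is winning if and only if $n\in(\LL+A)\cup(X_++X_++A)$. Lemma~\ref{lem:sumset} gives $\LL\subseteq X\cup[1,4M]$.

Conversely, let $n\in X$ with $n>6M$. Then $n\notin X_++X_++A$. If $n=x+a$ with $x\in\LL$ and $a\in A$, then $x>4M$, so $x\in X$. This gives $n=x+0+a\in X+X+A$, which is impossible. Hence $n\in\LL$.
\end{proof}

\subsection{Shortened selective compound}

\play{Normal play}

The proof of Lemma~\ref{lem:normal} applies without change, and $\LL=X$ for the game $K(A)$.

\play{Mis\`ere play}

Here we use the set of moves
$$A^-=\{a-1:\ a\in A,\ a\not\equiv1\ (\mathrm{mod}\ 10)\}\ \cup\ \{a\in[1,M]:\ a\equiv1\ (\mathrm{mod}\ 10)\}.$$
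Its elements are positive, and it contains $1$ and $2$.

\begin{lemma}\label{lem:shortmisere}
In the mis\`ere shortened selective compound of $K(A^-)$, we have $\LL=X+1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rule}, $\LL$ is the unique set of positive integers whose complement in the positive integers is $(\LL+A^-)\cup(\LL+\LL+A^-)$. We check that $X'=X+1$ has this property. All congruences are modulo $10$, and the elements of $X'$ are congruent to $1$.

No element of $A^-$ is congruent to $0$, so $X'+A^-$ misses $X'$. If $a\equiv1$, the elements of $X'+X'+a$ are congruent to $3$ and are not in $X'$. If $a\in A$, then $X'+X'+(a-1)=(X+X+a)+1$ misses $X'$ by Lemma~\ref{lem:sumset}.

Conversely, let $n\ge1$ with $n-1\notin X$. By Lemma~\ref{lem:sumset}, $n-1\in X+X+a$ for some $a\in A$, and then $a\equiv n-1$. If $n-1\not\equiv1$, then $a-1\in A^-$ and $n\in X'+X'+(a-1)$. If $n-1\equiv1$, write $n-1=My+a'$ with $y\ge0$ and $a'\in[1,M]$. Then $a'\in A^-$ and $n=(My+1)+a'\in X'+A^-$.
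\end{proof}

\subsection{The main theorem and its consequences}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $S$ be listable in time $N^{1-\eps}$. By Theorem~\ref{th:equational} and Lemma~\ref{lem:network}, some network has $V_i=S+7$ for some $i$. Then $n\in S$ if and only if $Mn+7M+\rho_i\in X$. By the two previous subsections, $K(A)$ realizes $S$ with $b=7M+\rho_i$ in both normal versions and in the mis\`ere selective compound. In the remaining version, $K(A^-)$ realizes $S$ with $b=7M+\rho_i+1$.

For the second part, consider any finite octal game. If $A_2=\emptyset$, each outcome of a large heap is a fixed function of a bounded number of preceding ones, so $\LL$ is ultimately periodic. If $A_2\ne\emptyset$, only finitely many heaps have no option. Let $L$ be the set of sizes of the live losing heaps. For the mis\`ere selective compound we take $L$ under normal play, and compute both sequences of outcomes together. By Lemma~\ref{lem:rule}, for large $n$ the outcome of $H_n$ is a fixed function of a bounded number of preceding outcomes and of the statements $n-a\in L+L$, for $a\in A_2$.

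To compute the outcomes up to $N$, let $w=\lceil\log_2(N+2)\rceil$ and $x=\sum_{i\in L,\,i\le N}2^{wi}$. Digit $n$ of $x^2$ in base $2^w$, for $n\le N$, is non-zero if and only if $n\in L+L$. Fischer and Stockmeyer~\cite{FS} showed that a multitape Turing machine can multiply $t$-bit integers \emph{on-line} in $t(\log t)^{O(1)}$ steps: starting from the least significant end, it outputs each bit of the product before reading the next bits of the factors. We supply digit $n$ of $x$ as soon as the outcome of $H_n$ is known. This is possible because $a\ge1$ for all $a\in A_2$. The total time is $N(\log N)^{O(1)}$, and the same bound follows for any realized set.
\end{proof}

For Node-Kayles on paths, the outcomes are given by congruences~\cite{GS}. In general the situation is as follows.

\begin{corollary}\label{cor:complexity}
In each of the four selective versions, and for every $\eps\in(0,1)$:
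\begin{enumerate}
\item for some finite $A$, deciding the outcome of $H_n$ in $K(A)$, with $n$ in binary, is EXPTIME-complete;
\item for some finite $A$, no multitape Turing machine decides this outcome in $O(n^{1-\eps})$ steps;
\item some set listable in time $N^{1+\eps}$ is realized by no finite octal game.
\end{enumerate}
\end{corollary}

\begin{proof}
By padding, there is an EXPTIME-complete set $C$ of integers, written in binary, for which $x\in C$ can be decided in $O(x)$ steps. The set $\{x^4:x\in C\}$ is listable in time $N^{2/3}$. A game realizing it has an EXPTIME-hard outcome problem. The problem is in EXPTIME by the second part of Theorem~\ref{th:main}.

For $0<\alpha<\beta$, the usual diagonal argument gives a set that is listable in time $N^\beta$ and whose membership problem cannot be decided in $O(n^\alpha)$ steps. Indeed, choose a rational $\gamma\in(\alpha,\beta)$ and enumerate the machines so that each occurs infinitely often. Put $2^i$ in the set if a universal machine with logarithmic overhead~\cite{HS} finds, within $2^{\lfloor\gamma i\rfloor}$ steps, that the $i$-th machine rejects $2^i$. Statements 2 and 3 follow from Theorem~\ref{th:main}, with $(\alpha,\beta)=(1-\eps,1-\eps/2)$ and $(1+\eps/2,1+\eps)$ respectively.
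\end{proof}

\begin{theorem}\label{th:undecidable}
In each of the four selective versions, it is undecidable whether the set $\LL$ of a given Kayles game $K(A)$, with $A$ finite, is ultimately periodic.
\end{theorem}

\begin{proof}
Given a system defining $S$, use the construction of Lemma~\ref{lem:network} to obtain a network containing both $S=V_s$ and the set of powers of $10$. The set $\Theta_s$ consists of one triple $(j,3,0)$ with $3<j<s$. Form a new network by adding the triple $(s,1,1)$ to $\Theta_i$ for every $i\ge3$ other than $s$. This adds the term $V_s+\N+1$ to the complement of $V_i$.

If $S$ is empty, the old sets satisfy the new equations. The powers of $10$ still occur, so $X$ is not ultimately periodic. If $S$ is not empty, the new $V_s$ is not empty, since otherwise the new sets would satisfy the old equations. Then every $V_i$ with $i\ge3$ and $i\ne s$ is finite, and $V_s$ is cofinite. So $X$ is ultimately periodic.

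In each version we can compute from the network a Kayles game whose set $\LL$ equals $X$ or $X+1$, up to finitely many elements. The result follows from (E3).
\end{proof}

\subsection{Conjunctive and continued conjunctive compounds}

Finally we show that the first part of Theorem~\ref{th:main} fails in the conjunctive versions. The arguments cover normal and mis\`ere play together, and extend those given for paths in~\cite{GS}.

\begin{theorem}\label{th:conjunctive}
Consider a finite octal game with $A_2\ne\emptyset$, under normal or mis\`ere play.
\begin{enumerate}
\item In the conjunctive compound, $\LL$ is finite.
\item In the continued conjunctive compound, $\LL$ is infinite and $|\LL\cap[0,N]|=O(\sqrt N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $a\in A_2$, and let $\mu=\max(A_0\cup A_1\cup A_2)$. Every heap of size at least $a+2$ is live.

\smallskip
1. We may assume that some non-empty heap is losing. Let $H_h$ be one of least remoteness $v$. A heap of remoteness $v'\ge2$ has an option containing a non-empty heap of remoteness $v'-1$. If $v\ge3$, we would get a non-empty losing heap of remoteness $v-2$. So $v\le2$.

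Only finitely many heaps have remoteness $0$. If $v=2$, play is normal and no non-empty heap has remoteness $0$, so a heap of remoteness $1$ has its size in $A_0$. In all cases, every large heap has remoteness at least $v$. For large $n$, the option of $H_n$ consisting of $H_h$ and $H_{n-a-h}$ therefore has remoteness $v$, and $H_n$ is winning.

\smallskip
2. Let $s(n)$ be the suspense number of $H_n$. For $n>\mu+2$, every option of $H_n$ contains a heap of size at least $(n-\mu)/2$. By induction,
\begin{equation}\label{eq:suspense}
s(n)\ge\log_2\frac{n+\mu}{2\mu+2}.
\end{equation}
For $v\ge1$, a heap of suspense number $v+1$ has an option containing a smaller heap of suspense number $v$. Hence every $v\ge1$ occurs, and $\LL$ is infinite. Moreover, the numbers $n_v=\min\{n:s(n)=v\}$ are strictly increasing, and $s(n)<v$ for all $n<n_v$.

Let $H_p$ be losing, with $s(p)=v\ge1$. For $1\le j\le n_v$, the compound of $H_p$ and $H_j$ has suspense number $v$. Therefore
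\begin{equation}\label{eq:gap}
\LL\cap[p+a+1,\ p+a+n_v]=\emptyset .
\end{equation}

Now let $v\ge a$ have the losing parity, and put $n=n_{v+2}$. Then $n\in\LL$ and $n\ge a+2$. If $n\le n_v+a$, the option consisting of $H_1$ and $H_{n-a-1}$ has suspense number less than $v$. As $H_n$ is losing, this gives $s(n)\le v$, a contradiction. So~\eqref{eq:gap} with $p=n_v$ yields $n_{v+2}>2n_v$.

Hence $n_v=\Omega(2^{v/2})$, and~\eqref{eq:suspense} gives $n_{s(p)}=\Omega(\sqrt p)$. By~\eqref{eq:gap}, the interval $[N,2N]$ contains $O(\sqrt N)$ elements of $\LL$. Summing over dyadic intervals completes the proof.
\end{proof}

When $A_2=\emptyset$, the set $\LL$ is ultimately periodic in every version. The set $\{\lfloor n^{3/2}\rfloor:n\ge0\}$ is not ultimately periodic, and has about $N^{2/3}$ elements up to $N$. We conclude:

\begin{corollary}
The set $\{\lfloor n^{3/2}\rfloor:n\ge0\}$ is realized by a finite octal game in each of the four selective versions, and in none of the four conjunctive versions.
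\end{corollary}

\section{Discussion}\label{sec:discussion}

Table~\ref{table:summary} compares our results with the solution of Node-Kayles on paths. In the conjunctive versions, the scarcity of losing paths reflects a general law. In the selective versions, their periodicity does not.

\begin{table}[ht]
\centering
\begin{tabular}{|p{3.9cm}|p{3.7cm}|p{6.6cm}|}
\hline
\textbf{Compound} & \textbf{Paths}~\cite{GS} & \textbf{Finite octal games with} $A_2\ne\emptyset$\\
\hline
conjunctive & finite & finite\\
\hline
continued conjunctive & geometric, ratio $2$ & infinite, with $O(\sqrt N)$ elements up to $N$\\
\hline
selective and shortened selective & ultimately periodic & listable in time $N(\log N)^{O(1)}$; every set listable in time $N^{1-\eps}$ is realized by some game\\
\hline
\end{tabular}
\caption{\label{table:summary}The losing set $\LL$, under normal or mis\`ere play}
\end{table}

The games were built from an arbitrary equational set. So every set obtained from sets listable in time $N^{1-\eps}$ by finitely many unions, intersections and sums is realized too. This includes some sets that are too dense for Theorem~\ref{th:main}, such as the sums of two squares. The primes also lie between the two bounds of that theorem, and we do not know whether a selective octal game realizes them.

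Our sets of moves are very large. It would be interesting to find a short octal code whose selective losing set is provably not ultimately periodic, and to find natural conditions on $A$ that force periodicity.

Finally, on paths the continued conjunctive compound has only $O(\log N)$ losing sizes up to $N$. We do not know whether this holds for every finite octal game with $A_2\ne\emptyset$, or whether the bound $O(\sqrt N)$ of Theorem~\ref{th:conjunctive} can be attained.

\end{document}
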